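\documentclass{elsarticle}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Sp}{Sp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}

\begin{document}

\begin{frontmatter}

\title{A Sparsified Cyclic Reduction Algorithm and the Complexity of Sparse Quasi-Birth--Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

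\begin{abstract}
Cyclic reduction (CR) solves the quadratic matrix equation of a quasi-birth--death (QBD) process with $m$ phases by dense matrix operations, even if the coefficients have only $s\ll m^2$ nonzero entries. We show how to keep the computation sparse for every QBD with irreducible phase process and regular matrix polynomial, whatever its sparsity pattern, its drift and its eigenvalues on the unit circle. A randomized sparsified CR represents the minimal solution $G$, with relative error $\epsilon$ in an energy norm, in $\tO(s+m\epsilon^{-4})$ exact arithmetic operations. Combined with adaptive quadrature, it multiplies $G$ by a vector, with error $\epsilon$ in the maximum norm, in $\tO(ms)$ operations. Here $\tO$ hides powers of $\log(\kappa/\epsilon)$, where $1/\kappa$ is a lower bound on the stationary frequencies of the transitions. Under the $k$-cycle hypothesis the exponent is optimal: for no $\alpha>0$ can one entry of $G$ be computed in $\tO(s^{2-\alpha})$ operations, even for null recurrent QBDs.
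\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $E_0,E_1,E_2$ be nonnegative $m\times m$ matrices with stochastic sum. Set $A_0=-E_0$, $A_1=I-E_1$, $A_2=-E_2$, and consider the quadratic matrix equation (QME) and its reversed form
\begin{equation}\label{eq:qme}
A_0+A_1X+A_2X^2=0,\qquad X^2A_0+XA_1+A_2=0 .
\end{equation}
Their minimal nonnegative solutions $G$ and $R$ describe the first passages and the stationary behaviour of a quasi-birth--death (QBD) process \cite{LRbook,BLM}. The matrix $G$ also contains the termination probabilities of a probabilistic one-counter automaton \cite{EWY}. In many models the number $m$ of phases is large, while the total number $s$ of nonzero entries of the $E_h$ is not much larger than $m$.

The standard solvers are logarithmic reduction \cite{LR} and cyclic reduction (CR) \cite{BMsurvey}. They converge quadratically, except in the null recurrent case, where they converge linearly \cite{Chiang}. The shift technique \cite{HMR} repairs this when $1$ is the only eigenvalue of $A(z)=A_0+zA_1+z^2A_2$ on the unit circle. Li and Meini \cite{LiMeini} treat several such eigenvalues, by following the singular values of the CR iterates and deflating. Worst-case polynomial bounds are known for Newton's method \cite{EWY,SEY}.

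All these methods work with dense matrices. A step costs $O(m^3)$ operations, or about $m^\omega$ with fast multiplication, for which $\omega\le9/4$ has recently been announced \cite{MM}. Cheaper versions exist for banded or hierarchically low-rank blocks \cite{BMR,KKM}. To our knowledge, no version of CR takes advantage of an arbitrary sparsity pattern.

For finite Markov chains the situation is different. Linear systems and stationary distributions can be computed in nearly linear time by spectral sparsification \cite{CKP16,CKP17,CKK18,PS}. These solvers apply to a QBD truncated at level $N$, but their cost is then proportional to $Ns$, and in the null recurrent case $N$ must grow like $1/\epsilon$. Eigenvalues on the unit circle are an obstacle in this literature too. They led to unit-circle approximation \cite{AKM} and to singular value approximation \cite{APP}. The nearly linear time sparsification of the powers of a finite stochastic matrix in \cite{APP} is the earlier result closest to ours.

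We determine the cost of the sparse problem. We assume only that $E_0+E_1+E_2$ is irreducible and that $\det A(z)\not\equiv0$. The algorithms are randomized and costs count exact arithmetic operations. The symbol $\tO$ hides powers of $\log(\kappa/\epsilon)$, where $1/\kappa$ is a lower bound on the stationary frequencies of the transitions.
\begin{itemize}
\item A sparsified CR computes a sparse representation of $G$ and $R$, with relative error $\epsilon$ in an energy norm, in $\tO(s+m\epsilon^{-4})$ operations (Theorem~\ref{thm:A}).
\item The product of $G$ or $R$ with a vector can be computed with error $\epsilon$ in the maximum norm in $\tO(ms)$ operations (Theorem~\ref{thm:B}). The cost drops to $\tO(s(\nu+1/\gamma))$ if an annulus of width about $\gamma$ around the unit circle contains $\nu$ eigenvalues and $\|A(z)^{-1}\|_\infty\le\kappa$ on its boundary. The setting of \cite{LiMeini}, with $\ell$ double eigenvalues on the circle, corresponds to $\nu=2\ell$. The cost is $\tO(s)$ if each $E_h$ is reversible with respect to the stationary vector of the phases.
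\item Under the $k$-cycle hypothesis, one entry of $G$ cannot be computed in $\tO(s^{2-\alpha})$ operations for any $\alpha>0$ (Theorem~\ref{thm:C}).
\end{itemize}
Thus, for $s=O(m)$, moderate accuracy in the energy norm takes nearly linear time, while high accuracy takes nearly quadratic time and conditionally no less. Unlike the dense methods, ours do not write down all the entries of $G$; doing so takes $m$ products.

The first result rests on the fact that a step of CR is nonexpansive for a suitable distance. Sparsification errors therefore add up and are never amplified, however close the eigenvalues are to the unit circle. The second rests on the fact that $2m$ eigenvalues can disturb a quadrature on the circle only on $\tO(m)$ arcs.

Section~\ref{sec:prel} states the assumptions and collects the tools. Section~\ref{sec:damp} moves the eigenvalues off the unit circle. Section~\ref{sec:cr} analyzes CR with sparsification, and Section~\ref{sec:quad} combines it with quadrature. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

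\section{Preliminaries and assumptions}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the vector of ones, and $\Re M=(M+M^*)/2$. The order $\le$ is entrywise, and $\preceq$ is the semidefinite order. We abbreviate $x^*Mx$ to $M(x)$; over $\mathbb C$, this form determines $M$.

\subsection{Assumptions}

The blocks define a random walk on $\mathbb Z\times\{1,\dots,m\}$, which moves from level $n$ and phase $i$ to level $n+h-1$ and phase $j$ with probability $(E_h)_{ij}$. Throughout, we assume:
\begin{itemize}
\item[(A1)] $E=E_0+E_1+E_2$ is stochastic and irreducible;
\item[(A2)] some cycle of phase transitions has a nonzero net change of level.
\end{itemize}
Condition (A2) holds if $\det A(z)\not\equiv0$. Indeed, if it fails, there are integers $c_i$ with $h-1=c_j-c_i$ whenever $(E_h)_{ij}>0$, and $A(z)$ annihilates the vector $(z^{-c_i})_i$.

Let $\boldsymbol\pi=(\pi_i)$ be the stationary probability vector of $E$, and let $\Pi=\diag(\boldsymbol\pi)$. The input includes a number $\kappa\ge2$ such that
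\[
\pi_i(E_h)_{ij}\ge1/\kappa\quad\text{whenever }(E_h)_{ij}>0 .
\]
Hence $m\le s\le\kappa$ and $\pi_i\ge1/\kappa$. Any larger number can be used as $\kappa$.

Let $\tau_n$ be the hitting time of level $n$. Then $G_{ij}$ is the probability, starting from $(1,i)$, that $\tau_0<\infty$ and the phase at $\tau_0$ is $j$. With
\[
U=E_1+E_2G,\qquad K=\Pi(I-U),
\]
we have $G=(I-U)^{-1}E_0$ and $R=E_2(I-U)^{-1}$ \cite{LRbook}. The matrix $K$ is nonsingular by Lemma~\ref{lem:poinc} below. The time-reversed QBD has blocks $\Pi^{-1}E_{2-h}^\top\Pi$. It has the same $\boldsymbol\pi$ and $\kappa$, opposite drift, and first passage matrix $\Pi^{-1}R^\top\Pi$.

As in \cite{CKK18}, operations on real numbers are exact and have unit cost. Randomized subroutines are run with failure probabilities small enough for a union bound, which affects only logarithmic factors. By \cite{CKP16,CKK18}, the stationary vector of a chain with $s$ transitions can be approximated within $\xi$ in $s\polylog(mt_{\rm mix}/\xi)$ operations, where $t_{\rm mix}$ is the mixing time of the lazy chain. Here the conductance is at least $1/(2\kappa)$, so $t_{\rm mix}=\kappa^{O(1)}$. Thus $\boldsymbol\pi$ is available with entrywise relative error $\xi$ in $s\polylog(\kappa/\xi)$ operations.

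\subsection{A distance between accretive matrices}

Call $M$ \emph{accretive} if $\Re M\succ0$. For such $M$, set
\[
\|x\|_M=\|(\Re M)^{1/2}x\|,\qquad |Y|_M=\|(\Re M)^{-1/2}Y(\Re M)^{-1/2}\| .
\]
The second quantity is the measure of error introduced in \cite{CKP17}. Let $d(M,N)$ be the infimum of $\int|\dot M_t|_{M_t}\,dt$ over piecewise smooth paths of accretive matrices from $M$ to $N$. The following is a form of the Schwarz--Pick principle. Related statements are in \cite{Bougerol} for Riccati maps and in \cite{AKM} for Schur complements.

\begin{lemma}\label{lem:d}
Let $M,N$ be accretive and $t=d(M,N)$.
\begin{itemize}
\item[(i)] $\Re N\preceq e^t\Re M$ and $|N-M|_M\le e^t-1$. If $|N-M|_M\le\eta<1$, then $t\le-\log(1-\eta)$.
\item[(ii)] The following maps do not increase $d$: inversion; $M\mapsto Z+\sum_jV_j^*MV_j$, where $\Re Z\succeq0$ and the image is accretive; taking a Schur complement.
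\item[(iii)] $\Re(M^{-1})\preceq(\Re M)^{-1}$ and $\|(\Re M)^{1/2}M^{-1}(\Re M)^{1/2}\|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Along a path with speed $v=|\dot M_t|_{M_t}$ we have $\Re\dot M_t\preceq v\Re M_t$. After length $\lambda$, therefore, $\Re M_t\preceq e^\lambda\Re M$ and $|\dot M_t|_M\le e^\lambda v$. Integration gives the first part of (i). For the second, use the segment, on which $\Re M_t\succeq(1-t\eta)\Re M$.

The identities
\begin{equation}\label{eq:reinv}
\Re(M^{-1})=M^{-1}(\Re M)M^{-*}=M^{-*}(\Re M)M^{-1}
\end{equation}
give $|M^{-1}YM^{-1}|_{M^{-1}}=|Y|_M$, so inversion preserves lengths. The second map does not increase them, by the Cauchy--Schwarz inequality. A Schur complement has the form $(V^*M^{-1}V)^{-1}$. For (iii), write $M=(\Re M)^{1/2}(I+\mathrm iS)(\Re M)^{1/2}$ with $S$ Hermitian.
\end{proof}

\subsection{Sparsification technique}

For a nonnegative square matrix $W$, put $\cE_W(x)=\sum_{u,v}W_{uv}|x_u-x_v|^2$. We use the following result.

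\begin{theorem}[{\cite[Theorem 1.11 and Section 4]{APP}}]\label{thm:sv}
Let $W$ be an $N\times N$ matrix with $e$ nonzero entries, all integers in $[1,w]$. Put $D_r=\diag(W\one)$ and $D_c=\diag(W^\top\one)$, and let $0<\eta<1$. With high probability, in $(e+N\eta^{-2})\polylog(Nw)$ operations, one can compute $\wt W\ge0$ with $N\eta^{-2}\polylog(Nw)$ nonzero entries, with the row and column sums of $W$, and such that for all complex $x,y$
\[
|x^*(\wt W-W)y|^2\le\eta^2\;x^*(D_r-WD_c^{+}W^\top)x\;\;y^*(D_c-W^\top D_r^{+}W)y .
\]
\end{theorem}

The result is stated in \cite{APP} for Eulerian graphs. The form above follows by applying it to $\left[\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right]$ and keeping an off-diagonal block. The first quadratic form equals $\min_{x'}\sum W_{uv}|x_u-x'_v|^2$, so it is at most $\cE_W(x)$. Likewise, the second is at most $\cE_W(y)$.

Elimination produces sums of rank-one matrices, which must be sparsified without being formed. We use a variant of the unbiased, degree-preserving sampling of \cite{CKK18}.

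\begin{lemma}\label{lem:sp}
Let $W=W_0+\sum_ta_tb_t^\top$ have order $N$ and row sums $O(1)$. Suppose that $W_0\ge0$ has $e_0$ nonzero entries, and that the vectors $a_t,b_t\ge0$ have $e_1$ nonzero entries in total. Let $0<\eta,\sigma<1$. With high probability, one can compute $\wt W\ge0$ whose row and column sums do not exceed those of $W$, and such that
\[
|x^*(\wt W-W)y|\le\eta\,(\cE_W(x)+\sigma\|x\|^2)^{1/2}(\cE_W(y)+\sigma\|y\|^2)^{1/2}.
\]
Up to factors polylogarithmic in $(N+e_1)/(\eta\sigma)$, the matrix $\wt W$ has $N\eta^{-2}$ nonzero entries and the cost is $e_0+(e_1+N)\eta^{-2}$.
\end{lemma}

\begin{proof}
Write one term as $w\,ab^\top$, with probability vectors $a,b$ restricted to their supports. Cut $\mathbb R/\mathbb Z$ into consecutive arcs $I_u$ of lengths $a_u$, and again into arcs $I'_v$ of lengths $b_v$. For a uniformly random $\theta$, let $B_{uv}$ be the length of $I_u\cap(I'_v+\theta)$. Then $B$ has row sums $a$, column sums $b$, and expectation $ab^\top$. It has at most as many nonzero entries as $a$ and $b$ together, and it is computed by merging two lists.

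By the Cauchy--Schwarz inequality, $\|\diag(a)^{-1/2}B\diag(b)^{-1/2}\|\le1$. By the matrix Hoeffding inequality \cite{Tropp}, the mean $\bar B$ of $\eta^{-2}$ times logarithmically many samples is within $\eta$ of $ab^\top$ in this scaled norm. Since $\bar B-ab^\top$ annihilates constants on both sides,
\[
|x^*(\bar B-ab^\top)y|\le\eta\,(\operatorname{Var}_ax)^{1/2}(\operatorname{Var}_by)^{1/2}\le\eta\,\cE_{ab^\top}(x)^{1/2}\cE_{ab^\top}(y)^{1/2}.
\]
Replacing every term in this way gives a matrix $W'$ with the row and column sums of $W$, and with $|x^*(W'-W)y|\le\eta\,\cE_W(x)^{1/2}\cE_W(y)^{1/2}$. In particular,
\[
\cE_{W'}(x)=\cE_W(x)-2\Re x^*(W'-W)x\le3\cE_W(x).
\]

Round the entries of $W'$ down to multiples of $\eta\sigma/N$. This changes $W'$ by at most $\eta\sigma$ in norm and does not increase $\cE_{W'}$. Finally, apply Theorem~\ref{thm:sv}. The three errors give the claim with $4\eta$ in place of $\eta$, and we rescale $\eta$.
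\end{proof}

\section{Removal of the eigenvalues from the unit circle}\label{sec:damp}

For $0<\delta<1$, let $A_\delta(z)=A(z)+\delta zI$. This corresponds to the blocks $E_h/(1+\delta)$, that is, to killing the walk with probability $\delta/(1+\delta)$ at each step. Let $G_\delta,R_\delta$ be the corresponding minimal solutions. We show that a polynomially small $\delta$ is harmless. Our algorithms will depend on $\delta$ only through $\log(1/\delta)$.

Let $\mathcal P$ be the transition matrix of the walk without killing. Let $\cL=\Pi(I-\mathcal P)$, where $\Pi$ is repeated on each level.

\begin{lemma}\label{lem:poinc}
Let $u=(n,i)$ with $n\ge1$.
\begin{itemize}
\item[(i)] If $f$ has finite support and vanishes on level $0$, then $|f_u|^2\le2\kappa m(n+m)\Re\cL(f)$.
\item[(ii)] From any state on a positive level, the expected number of visits to $u$ before $\tau_0$ is at most $2\kappa m(n+m)\pi_i$.
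\item[(iii)] $\Re K\succeq(4\kappa^4)^{-1}I$.
\end{itemize}
\end{lemma}

\begin{proof}
By stationarity, $\Re\cL(f)=\frac12\sum_{v,v'}\pi_v\mathcal P_{vv'}|f_v-f_{v'}|^2$, and each nonzero weight is at least $1/\kappa$. By (A2), some simple cycle of phases changes the level. From $u$, go to this cycle in fewer than $m$ steps. Then run around it, forwards or backwards, so that the level decreases. This gives an undirected path of length at most $m(n+m)$ from $u$ to level $0$. The Cauchy--Schwarz inequality along a simple subpath gives (i).

Let $\mathcal T$ be the section of $\cL$ on levels $1,\dots,N$, which is accretive by (i). For $f=\mathcal T^{-1}e_u$ we have $\cL(f)=f_u$, so $(\mathcal T^{-1})_{uu}\le2\kappa m(n+m)$. The expected number of visits to $u$ before leaving these levels is at most $\pi_i(\mathcal T^{-1})_{uu}$. Letting $N\to\infty$ gives (ii).

The Schur complements $K_N$ of $\mathcal T$ onto level $1$ converge to $K$. Moreover, $K_N(x)=\cL(f)$ for a suitable extension $f$ of $x$. Summing (i) over level $1$ gives (iii).
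\end{proof}

\begin{proposition}\label{prop:damp}
For $n\ge1$,
\[
\|G^n-G_\delta^n\|_\infty\le36n\kappa^4\delta^{1/3},\qquad\|R^n-R_\delta^n\|_\infty\le36n\kappa^6\delta^{1/3}.
\]
\end{proposition}

\begin{proof}
Start from $(1,i)$ and let $N\ge\kappa$. We first show that
\begin{equation}\label{eq:tail}
\Pr(\tau_N<\tau_0<\infty)\le20\kappa^5/N .
\end{equation}
We use the martingale of \cite{BKK}. Let $\bar g=\boldsymbol\pi^\top(E_2-E_0)\one$ be the drift. Solve $(I-E)v=g$, where $g=(E_2-E_0)\one-\bar g\one$, with $\min v=0$. Put $V=\max v$. Along a path of phases, as in Lemma~\ref{lem:poinc},
\[
V^2\le2\kappa m\,v^\top\Pi(I-E)v=2\kappa m\,v^\top\Pi g\le4\kappa mV,
\]
so $V\le4\kappa m$. If $\bar g\le0$, the level plus $v(\text{phase})$, stopped at $\tau_0$, is a nonnegative supermartingale. Hence $\Pr(\tau_N<\tau_0)\le5\kappa m/N$, which implies \eqref{eq:tail}.

If $\bar g>0$, reverse the paths. The quantity $\pi_i\Pr(\tau_N<\tau_0<\infty)$ is the total weight of the reversed paths that start on level $0$ with law $\boldsymbol\pi$, stay on positive levels afterwards, visit level $N$, and end at $(1,i)$. The reversed walk has negative drift. By the previous case and Lemma~\ref{lem:poinc}(ii), this weight is at most $(5\kappa m/N)\,2\kappa m(1+m)\pi_i$. This proves \eqref{eq:tail}.

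Lemma~\ref{lem:poinc}(ii) also gives $\mathbb E\min(\tau_0,\tau_N)\le4\kappa^2N^2$. A path of length $t$ is killed with probability at most $\delta t$. Therefore
\[
\|G-G_\delta\|_\infty\le20\kappa^5/N+4\delta\kappa^2N^2 .
\]
Taking $N=\lceil\kappa\delta^{-1/3}\rceil$ gives the first bound for $n=1$. The case $n>1$ follows because $G$ and $G_\delta$ are substochastic. Time reversal gives the bound for $R$, at the price of a factor $m\kappa$.
\end{proof}

From now on $\delta\le(2\kappa)^{-c}$, where $c$ is a sufficiently large absolute constant, and $\tO$ hides powers of $\log(1/\delta)$. In the final results, $\log(1/\delta)$ will be $O(\log(\kappa/\epsilon))$, or $O(\log(n\kappa/\epsilon))$ for $n$th powers. Compute $p$ with $|p_i-\pi_i|\le\delta\pi_i/8$, and set
\[
P=\diag(p),\qquad D=(1+\delta)P,\qquad\mu=\frac{\delta}{4\kappa},
\]
\[
\Phi(z)=z^{-1}PA_\delta(z)=D-P(z^{-1}E_0+E_1+zE_2).
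\]
All row and column sums of $\Phi(1)$ are at least $2\mu$.

On the unit circle, expand $\Phi(z)^{-1}=\sum_jH_jz^j$. The Neumann series shows that $H_jD$ contains the expected numbers of visits of the killed walk to level $j$, starting from level $0$. Decomposing at first entrances and last exits gives the classical relations \cite{BLM}
\begin{equation}\label{eq:H}
G_\delta^n=H_{-n}\Xi,\qquad R_\delta^n=P^{-1}\Xi H_nP,\qquad
\Xi:=H_0^{-1}=D-P(E_1+E_2G_\delta+E_0\wh G_\delta),
\end{equation}
where $\wh G_\delta$ is the matrix of first passages one level upwards.

\section{Convergence properties of CR with sparsification}\label{sec:cr}

We write CR in a form that keeps all matrices accretive. Define
\[
\phi=\tfrac12(PE_0\one-E_2^\top p),\qquad D_1=\tfrac12\diag(PE_0\one+E_2^\top p)+\mu I,\qquad D_0=D-D_1 .
\]
Consider real matrices $M$ with nonpositive off-diagonal entries and three block rows and columns, labelled $0,F,1$. The \emph{boundary} $C$ consists of the blocks $0$ and $1$, each of size $m$. The \emph{interior} $F$ has size $m$ or is empty. We call $M$ a \emph{cell} with margin $\sigma\in(0,\mu]$ if $M_{00}\le D_0$, $M_{11}\le D_1$, $M_{FF}\le D$, and
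\begin{equation}\label{eq:cell}
M\one\ge\begin{bmatrix}\mu\one+\phi\\\sigma\one\\\mu\one-\phi\end{bmatrix},\qquad
M^\top\one\ge\begin{bmatrix}\mu\one-\phi\\\sigma\one\\\mu\one+\phi\end{bmatrix}.
\end{equation}
The vector $\phi$ cancels in $\Re M$. Hence
\begin{equation}\label{eq:energy}
\|x\|_M^2\ge\tfrac12\sum_{u\ne v}|M_{uv}|\,|x_u-x_v|^2+\sigma\|x\|^2,
\end{equation}
and the absolute row and column sums of $M$ are $O(1)$.

Eliminating indices whose row and column sums are nonnegative does not decrease the remaining row and column sums. So the Schur complement $\Sc(M)$ of $M_{FF}$ is a cell without interior. Two copies of a cell without interior can be glued into a cell with margin $\mu$:
\[
\cG(M)=\begin{bmatrix}M_{00}&M_{01}&0\\M_{10}&M_{11}+M_{00}&M_{01}\\0&M_{10}&M_{11}\end{bmatrix}.
\]
Set
\begin{equation}\label{eq:cr}
M^{(0)}=\begin{bmatrix}D_0-PE_1&-PE_2\\-PE_0&D_1\end{bmatrix},\qquad M^{(j+1)}=\Sc(\cG(M^{(j)})).
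\end{equation}
The matrix $M^{(0)}$ is a cell. Indeed, its second block row and column satisfy \eqref{eq:cell} with equality, and the first ones then satisfy it by the bound on the sums of $\Phi(1)$.

Recursion \eqref{eq:cr} is CR applied to $PA_\delta(z)$. In the notation of \cite{LiMeini}, and up to sign, the matrices $M_{10}^{(j)}$, $M_{01}^{(j)}$, $M_{00}^{(j)}+M_{11}^{(j)}$ and $M_{00}^{(j)}+D_1$ are $A_0^{(j)}$, $A_2^{(j)}$, $A_1^{(j)}$ and $\wh A_1^{(j)}$.

Take $k=\lceil2\log_2(1/\delta)\rceil$ and $K_\delta=D-P(E_1+E_2G_\delta)$. The matrix $M^{(k)}$ is the Schur complement of $2^k$ cells in a row onto their two end levels. Hence the four matrices
\begin{equation}\label{eq:limits}
M^{(k)}_{01},\qquad M^{(k)}_{10},\qquad M^{(k)}_{00}+D_1-K_\delta,\qquad M^{(k)}_{00}+M^{(k)}_{11}-\Xi
\end{equation}
are sums over paths of the killed walk of length at least $2^k-1$. Their $\infty$-norms are therefore $O(e^{-1/(4\delta)})$.

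To eliminate the interior without inverting $M_{FF}$, we use repeated squaring, in the manner of the partial block elimination of \cite{PS}. Write $M_{FF}=\Delta-B$, where $\Delta$ is the diagonal part, and duplicate the interior:
\[
\mathcal D(M)=\begin{bmatrix}M_{CC}&\frac12M_{CF}&\frac12M_{CF}\\[2pt]\frac12M_{FC}&\frac12\Delta&-\frac12B\\[2pt]\frac12M_{FC}&-\frac12B&\frac12\Delta\end{bmatrix}.
\]
Expanding the quadratic form gives
\begin{equation}\label{eq:double}
\mathcal D(M)(x_C,x',x'')=M\Big(x_C,\frac{x'+x''}2\Big)+(\Delta+B)\Big(\frac{x'-x''}2\Big).
\end{equation}
Let $\mathcal Q(M)$ be the Schur complement of the last diagonal block $\frac12\Delta$. By \eqref{eq:double}, $\Sc(\mathcal Q(M))=\Sc(M)$. Duplication preserves the row and column sums on $C$ and halves them on $F$. So $\mathcal Q(M)$ is a cell with half the margin of $M$, and its interior block is $\frac12(\Delta-B\Delta^{-1}B)$.

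Put $q=\lceil2\log_2(1/\mu)\rceil$ and $\mu_0=\mu^3/2\le2^{-q}\mu$. Fix a tolerance $\eta$ with $\delta\le\eta\le1/4$. Each cell that we sparsify has margin at least $\mu_0$ and is given as $\Lambda-W$. Here $\Lambda$ is the diagonal before the elimination ($D_0\oplus D_1$ for $M^{(0)}$), and $W$ is as in Lemma~\ref{lem:sp}, with one rank-one term for each eliminated index.

Apply that lemma separately to $W_{CC},W_{CF},W_{FC},W_{FF}$, with parameters $\eta/5$ and $\mu_0$, and call the result $\Sp(M)=\Lambda-\wt W$. It is a cell with the same margin and $\tO(m\eta^{-2})$ nonzero entries. By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $|\Sp(M)-M|_M\le4\eta/5$. Hence
\begin{equation}\label{eq:sp}
d(\Sp(M),M)\le\eta .
\end{equation}

\begin{algorithm}[ht]
\caption{Sparsified CR}\label{alg:cr}
\begin{algorithmic}
\State \textbf{Input:} The cell $M^{(0)}$ and a tolerance $\eta$.
\State \textbf{Output:} A sparse approximation $\wt M^{(k)}$ of $M^{(k)}$, and all intermediate cells.
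\State \textbf{Computation:}
\State Set $\wt M^{(0)}=\Sp(M^{(0)})$.
\For{$j=0,\dots,k-1$}
\State Set $M=\cG(\wt M^{(j)})$.
\State Repeat $q$ times: replace $M$ by $\Sp(\mathcal Q(M))$.
\State Delete the off-diagonal entries of $M_{FF}$.
\State Set $\wt M^{(j+1)}=\Sp(\Sc(M))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cr}
Let $J=1+k(q+2)$. Algorithm~\ref{alg:cr} takes $\tO(s+m\eta^{-4})$ operations. Each deletion moves the cell by at most $\eta$ in the distance $d$, and
\[
d(\wt M^{(k)},M^{(k)})\le J\eta .
\]
\end{proposition}

\begin{proof}
Let $\theta=\|\Delta^{-1}B\|_\infty$. After gluing, $\theta\le1-\mu/3$, because $D\le3I$. In a squaring step,
\[
\wt W_{FF}\one\le\tfrac12B\Delta^{-1}B\one\le\tfrac12\theta^2\Delta\one .
\]
Moving the diagonal of $\wt W_{FF}$ into $\frac12\Delta$ subtracts the same amount from the numerator and the denominator of a ratio less than $1$. So the new value of $\theta$ is at most $\theta^2$. After $q$ steps, $\|B\|\le3\sqrt m\,e^{-1/(3\mu)}\le\eta\mu_0/2$. Thus deleting $B$ gives a cell at distance at most $\eta$.

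The map $\mathcal Q$ does not change $\Sc$, and $\Sc$ is nonexpansive. By \eqref{eq:sp}, therefore,
\[
d\big(\wt M^{(j+1)},\Sc(\cG(\wt M^{(j)}))\big)\le(q+2)\eta .
\]
By Lemma~\ref{lem:d}(ii), the CR step $\Sc\circ\,\cG$ is nonexpansive too. The bound follows by induction.

All pivot blocks are diagonal, and every call of Lemma~\ref{lem:sp} after the first has $e_0+e_1=\tO(m\eta^{-2})$. The first has $e_0=s$ and $e_1=0$. This gives the cost.
\end{proof}

\begin{theorem}\label{thm:A}
Assume (A1) and (A2), and let $0<\epsilon\le1/2$. In $\tO(s+m\epsilon^{-4})$ operations, with probability at least $0.9$, one can compute a nonnegative substochastic matrix $\wt U$ with $\tO(m\epsilon^{-2})$ nonzero entries such that
\[
|x^*\Pi(\wt U-U)y|\le\epsilon\|x\|_K\|y\|_K\quad\text{for all }x,y .
\]
Moreover, $\wt G=(I-\wt U)^{-1}E_0$ and $\wt R=E_2(I-\wt U)^{-1}$ satisfy, for all $b$,
\[
\|(\wt G-G)b\|_K\le\epsilon\|Gb\|_K,\qquad\|\Pi^{-1}(\wt R-R)^\top b\|_K\le\epsilon\|\Pi^{-1}R^\top b\|_K .
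\]
Here $\tO$ hides powers of $\log(\kappa/\epsilon)$.
\end{theorem}

\begin{proof}
Take $\delta=(\epsilon/\kappa)^c$ and $\eta=\epsilon/(4J)$. Set $\wt K=\wt M^{(k)}_{00}+D_1$ and $\wt U=I-D^{-1}\wt K$. The cell conditions give $\wt K\le D$ and $\wt K\one\ge PE_0\one+2\mu\one$. So $\wt U$ is nonnegative and substochastic.

By Proposition~\ref{prop:cr} and Lemma~\ref{lem:d}(ii), $d(\wt K,M^{(k)}_{00}+D_1)\le\epsilon/4$. By \eqref{eq:limits} and Proposition~\ref{prop:damp},
\[
\|M^{(k)}_{00}+D_1-K\|=O(\kappa^5\delta^{1/3}).
\]
The matrix $K'=\Pi(I-\wt U)$ satisfies $\|K'-\wt K\|=O(\delta)$. Since $\Re K\succeq(4\kappa^4)^{-1}I$, a large enough $c$ gives $d(K',K)\le\epsilon/2$. Lemma~\ref{lem:d}(i) now yields the first inequality.

For $f=(\wt G-G)b$ we have $K'f=(K-K')Gb$. Hence
\[
e^{-\epsilon/2}\|f\|_K^2\le\Re f^*K'f\le(e^{\epsilon/2}-1)\|f\|_K\|Gb\|_K,
\]
and $e^{\epsilon/2}(e^{\epsilon/2}-1)\le\epsilon$. The same argument applies to $\Pi^{-1}R^\top=K^{-\top}E_2^\top$.
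\end{proof}

The matrix $I-\wt U$ is sparse and strictly diagonally dominant, with margin at least $\mu/2$. So $\wt G$ and $\wt R$ can be applied in nearly linear time by \cite{CKK18}.

\section{Combination of sparsified CR and adaptive quadrature}\label{sec:quad}

To reach high accuracy we use \eqref{eq:H}. The matrices $H_j$ are contour integrals of $\Phi(z)^{-1}$. Algorithm~\ref{alg:cr} supplies both a solver for $\Phi(z)$ and a preconditioner for $H_0$. In this section, $\eta=1/(144J^2)$ and
\[
\wt\Xi=\wt M^{(k)}_{00}+\wt M^{(k)}_{11}.
\]
The sums of $\Xi$ are bounded below as for the cells, of which it is a limit, so $\Re\Xi\succeq\mu I$. Proposition~\ref{prop:cr} and \eqref{eq:limits} then give
\begin{equation}\label{eq:xi}
d(\wt\Xi,\Xi)\le(J+1)\eta .
\end{equation}

\subsection{Linear systems on the unit circle}

The next lemma adapts the analysis of approximate LU factorizations in \cite{CKK18}. Each error is measured in the norm of the Schur complement in which it occurs.

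\begin{lemma}\label{lem:lu}
Let $S_0,\dots,S_N$ be accretive, with $S_N$ diagonal. For $1\le j\le N$, suppose that there are an accretive matrix $Z_j$ and a nonsingular matrix $T_j$, with $\|T_j^{-1}\|\le2$, such that
\[
T_j^*(S_{j-1}\oplus Z_j)T_j
\]
has a diagonal trailing block whose Schur complement $\wh S_j$ satisfies $d(S_j,\wh S_j)\le1/(16N)$. The matrix $Z_j$ and the trailing block may be empty.

Suppose that all $S_j,Z_j$ have norm at most $\beta$ and real part $\succeq\beta^{-1}I$. Let the $S_j,Z_j,T_j$ and the displayed products have $e$ nonzero entries in total. Then, for $0<\xi<1$, a matrix within $\xi$ of $S_0^{-1}$ can be applied in $O(e(N+\log(\beta/\xi)))$ operations.
\end{lemma}

\begin{proof}
Put $Y_j=S_j\oplus Z_{j+1}\oplus\dots\oplus Z_N$, and define $\wh Y_j$ likewise from $\wh S_j$. With $O_j=\big(T_j^{-*}\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]\big)\oplus I$, we have $\wh Y_j^{-1}=O_j^*Y_{j-1}^{-1}O_j$. Set
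\[
V_j=O_1\cdots O_j,\qquad L_0=Y_0,\qquad L_j=L_{j-1}+V_j(Y_j-\wh Y_j)V_j^* .
\]
By induction and the Woodbury formula, $L_j$ is nonsingular and $V_j^*L_j^{-1}V_j=Y_j^{-1}$.

After congruence by $T_1\oplus I$, the matrices $L_N$ and $L_0$ have the same pivot rows and columns. Eliminating these from $L_N$ leaves the matrix built in the same way from $S_1,\dots,S_N$. Hence $L_N^{-1}$ can be applied by substitution in $O(e)$ operations. We show that it is a good preconditioner for $L_0$.

Write $X_j=V_j(\Re Y_j)^{1/2}$ and $L_j-L_{j-1}=X_jF_jX_j^*$, where $\|F_j\|\le1/(8N)$ by Lemma~\ref{lem:d}(i). Let $i\le j$ and $O=O_{i+1}\cdots O_j$. Then
\[
X_i^*L_i^{-1}X_j=(\Re Y_i)^{1/2}Y_i^{-1}O(\Re Y_j)^{1/2}.
\]
By \eqref{eq:reinv}, its Gram matrix is $(\Re Y_j)^{1/2}\Re(O^*Y_i^{-1}O)(\Re Y_j)^{1/2}$. Lemma~\ref{lem:d}(ii) gives $d(O^*Y_i^{-1}O,Y_j^{-1})\le1/16$. By parts (i) and (iii) of that lemma, the Gram matrix is $\preceq e^{1/16}I$. The same argument applies on the other side, so
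\[
\|X_i^*L_i^{-1}X_j\|\le2,\qquad\|X_j^*L_i^{-1}X_i\|\le2\qquad(i\le j).
\]

Let $\Gamma_{ij}=X_i^*L_N^{-1}X_j$ and $\chi=\max\|\Gamma_{ij}\|$. For $i\le j$, the resolvent identity gives
\[
\Gamma_{ij}=X_i^*L_i^{-1}X_j-\sum_{t>i}X_i^*L_i^{-1}X_tF_t\Gamma_{tj}.
\]
For $i>j$ there is a symmetric identity involving $L_j$. Thus $\chi\le2+\chi/4$, that is, $\chi\le8/3$.

With $X=[X_1\cdots X_N]$, $F=\bigoplus F_j$ and $\Gamma=(\Gamma_{ij})$, it follows that $\|F\Gamma\|\le1/3$. Moreover,
\[
(I-L_N^{-1}L_0)^t=L_N^{-1}X(F\Gamma)^{t-1}FX^*,\qquad L_N^{-1}X=L_0^{-1}X(I-F\Gamma).
\]
Since $\|X\|^2\le N4^N\beta$, the first matrix has norm at most $4^N\beta^22^{-t}$. So $O(N+\log(\beta/\xi))$ steps of the iteration $x\leftarrow x+L_N^{-1}(y-L_0x)$, started at $0$, approximate $L_0^{-1}$ within $\xi$. The leading block of $L_0^{-1}$ is $S_0^{-1}$.
\end{proof}

\begin{proposition}\label{prop:solve}
After a randomized preprocessing of cost $\tO(s)$, the following holds for every $|z|=1$ and $0<\xi\le1/2$: a matrix within $\xi$ of $\Phi(z)^{-1}$ can be applied in $\tO(s\log(1/\xi))$ operations.
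\end{proposition}

\begin{proof}
For a cell $M$, let $M[z]$ be the matrix of the form $(x_0,x_F)\mapsto M(x_0,x_F,zx_0)$. Then $M^{(0)}[z]=\Phi(z)$. The map $M\mapsto M[z]$ is nonexpansive and commutes with the elimination of interior indices. For a cell without interior, apply the parallelogram law to $(x_0,x_F)$ and $(\bar zx_F,zx_0)$. This gives
\begin{equation}\label{eq:glue}
\cG(M)[z^2](x_0,x_F)=M[z]\Big(\frac{x_0+\bar zx_F}{\sqrt2}\Big)+M[-z]\Big(\frac{x_0-\bar zx_F}{\sqrt2}\Big).
\end{equation}

Start from $S_0=\Phi(z)$ and follow Algorithm~\ref{alg:cr}, squaring the argument $z$ at each gluing. Every operation is a step of the kind in Lemma~\ref{lem:lu}:
\begin{itemize}
\item a gluing uses \eqref{eq:glue}, with $Z=M[-z]$ and no pivot;
\item a squaring uses \eqref{eq:double}, with $Z=\Delta+B$ and pivot $\frac12\Delta$;
\item the elimination of a diagonal interior has pivot $\Delta$ and no $Z$;
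\item the first sparsification and the deletions have neither.
\end{itemize}
The matrix $\Delta+B$ is diagonally dominant by rows and columns with margin $\mu_0$, hence accretive. Each step has error at most $\eta$.

We arrive at $\wt M^{(k)}[z^{2^k}]$. By Proposition~\ref{prop:cr}, \eqref{eq:limits} and \eqref{eq:xi}, its distance from $\wt\Xi$ is at most $3J\eta$. One more step replaces it by $\wt\Xi$. This matrix has row and column sums at least $2\mu$, so it can be treated as a cell with empty boundary. Then $q$ sparsified squarings and one deletion make it diagonal, as in Proposition~\ref{prop:cr}.

There are $N\le3J$ steps, each with error at most $3J\eta\le1/(16N)$. Lemma~\ref{lem:lu} applies with $\beta=O(1/\mu_0)$ and $e=\tO(s)$. The random choices do not depend on $z$.
\end{proof}

\subsection{Adaptive quadrature}

Diagonal dominance gives
\begin{equation}\label{eq:near}
\|A_\delta(z)^{-1}\|_\infty\le1/\delta\ \text{ if }|z|=1,\qquad\|A_\delta(z)^{-1}\|_\infty\le2/\delta\ \text{ if }\big||z|-1\big|\le\delta/4 .
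\end{equation}
For $|\zeta|=1$, let $\varrho(\zeta)$ be the supremum of the radii $\rho\le1$ such that $\|A_\delta(z)^{-1}\|_\infty\le\delta^{-2}$ for $|z-\zeta|\le\rho$. Thus $\varrho\ge\delta/4$. The cost of the quadrature will be governed by $\int|d\zeta|/\varrho(\zeta)$.

\begin{lemma}\label{lem:r}
We have $\int|d\zeta|/\varrho(\zeta)=O(r\log(1/\delta))$ in each of the following cases.
\begin{itemize}
\item[(a)] $r=m$, without further assumptions.
\item[(b)] $r=\nu+1/\gamma$, if $0<\gamma\le1$, the annulus $(1+\gamma)^{-1}<|z|<1+\gamma$ contains $\nu$ eigenvalues of $A(z)$ counted with multiplicity, and $\|A(z)^{-1}\|_\infty\le\kappa$ on its boundary.
\item[(c)] $r=1$, if $\Pi E_0$, $\Pi E_1$ and $\Pi E_2$ are symmetric.
\end{itemize}
\end{lemma}

\begin{proof}
Consider (b). For $0\le t\le\delta$, the matrix $A_t(z)$ is nonsingular on the boundary of the annulus, and its inverse has $\infty$-norm at most $2\kappa$ there. So $A_\delta$ has $\nu$ eigenvalues in the annulus. Call them $\lambda_j$, after replacing each eigenvalue $\lambda$ outside the unit circle by $1/\bar\lambda$. By \eqref{eq:near}, $|\lambda_j|\le1-\delta/5$. Put
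\[
\psi(\zeta)=\frac2\gamma+4\sum_j\frac1{|\zeta-\lambda_j|},\qquad\text{so that}\qquad\int\psi\,|d\zeta|=O\big(1/\gamma+\nu\log(1/\delta)\big).
\]
It suffices to prove that $\varrho\ge1/\psi$.

Let $b(z)$ be the product of the factors $(z-\lambda_j)/(1-\bar\lambda_jz)$ over the eigenvalues that lie inside the unit circle. Then $bA_\delta^{-1}$ is analytic for $(1+\gamma)^{-1}\le|z|\le1$. By the maximum principle, its norm there is at most $1/\delta$.

Let $|z|\le1$ and $|z-\zeta|\le1/\psi(\zeta)$. Then $z$ lies in this region, and the numbers $t_j=|z-\zeta|/|\zeta-\lambda_j|$ have sum at most $1/4$. Hence
\[
\frac1{|b(z)|}\le\prod_j\frac{1+t_j}{1-t_j}\le\frac43e^{1/4}<2,
\]
and $\|A_\delta(z)^{-1}\|_\infty\le2/\delta$. For $|z|>1$, apply the same argument to the reversed polynomial $u^2A_\delta(1/u)$ at $u=1/z$, using $|u-\bar\zeta|\le|z-\zeta|$.

For (a), use all $2m$ eigenvalues, with $\infty$ replaced by $0$. Take $\gamma=1$ in $\psi$, and apply the maximum principle on the whole disk.

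For (c), let $\|x\|=1$ and $z=\rho e^{\mathrm i\vartheta}$. Then
\[
f:=z^{-1}x^*\Pi A_\delta(z)x=\alpha_1-\alpha_0/z-\alpha_2z,
\]
with real $\alpha_h$. Diagonal dominance gives $\alpha_1-|\alpha_0+\alpha_2|\ge\delta/\kappa$. With $v_\pm=\alpha_0/\rho\pm\alpha_2\rho$, we have
\[
\Re f=\alpha_1-v_+\cos\vartheta,\quad\Im f=v_-\sin\vartheta,\quad\alpha_0+\alpha_2=\frac{\rho+\rho^{-1}}2v_++\frac{\rho-\rho^{-1}}2v_- .
\]
If $|\rho-\rho^{-1}|\le2|\sin\vartheta|$, it follows that $\Re f+|\Im f|\ge\delta/\kappa$. This condition holds for $|z-\zeta|\le|\Im\zeta|/4$. There, $\|A_\delta(z)^{-1}\|_\infty\le3\sqrt m\,\kappa/\delta\le\delta^{-2}$. So $\varrho(\zeta)\ge\max(\delta,|\Im\zeta|)/4$.
\end{proof}

The algorithm must find suitable arcs without knowing the eigenvalues. Consider an arc of length $h\le1/8$ with midpoint $z_0$. Write $A_\delta(z_0+w)=B_0+wB_1+w^2B_2$, and set
\[
\cC=\begin{bmatrix}-B_0^{-1}B_1&-B_0^{-1}B_2\\I&0\end{bmatrix}.
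\]
We have $\|B_0\|_\infty\le3$, $\|B_1\|_\infty\le4$ and $\|B_2\|_\infty\le1$, so $\|h\cC\|_\infty\le1/\delta$. The solution of $(I-w\cC)x=y$ is
\begin{equation}\label{eq:comp}
x_1=A_\delta(z_0+w)^{-1}(B_0y_1-wB_2y_2),\qquad x_2=y_2+wx_1 .
\end{equation}
A product with $\cC$ needs one solve with $B_0=z_0P^{-1}\Phi(z_0)$. In $t$ successive products, the errors of the solves are amplified by at most $\delta^{-O(t)}$. So, when $t$ and $\log(1/\xi)$ are $\tO(1)$, Proposition~\ref{prop:solve} applies $(h\cC)^t$ within $\xi$ in $\tO(s)$ operations. Put $t_0=\lceil\log_2(40m\delta^{-2})\rceil$.

\begin{algorithm}[ht]
\caption{Partition of the unit circle}\label{alg:arcs}
\begin{algorithmic}
\State \textbf{Input:} The solver of Proposition~\ref{prop:solve}.
\State \textbf{Output:} A partition of the unit circle into accepted arcs.
\State \textbf{Computation:}
\State Start from $64$ equal arcs.
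\While{some arc has not been tested}
\State Draw $O(\log(1/\delta))$ independent uniform vectors $g\in\{\pm1\}^{2m}$.
\State Compute each $(h\cC)^{t_0}g$ for this arc, with error at most $1/(8m)$ in the maximum norm.
\State Accept the arc if all results have maximum norm at most $1/(4m)$; otherwise bisect it.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:quad}
Let $r$ be as in Lemma~\ref{lem:r}. Algorithm~\ref{alg:arcs} tests $\tO(r)$ arcs and costs $\tO(rs)$. With probability at least $0.99$, its output has the following property. If $\log(2+|j|)$ and $\log(1/\xi)$ are $\tO(1)$, then a matrix $\wh H_j$ with $\|\wh H_j-H_j\|\le\xi$ can be applied in $\tO(rs)$ operations.
\end{proposition}

\begin{proof}
Suppose that the arc contains a point $\zeta$ with $\varrho(\zeta)\ge3h$. By \eqref{eq:comp}, $\|(I-w\cC)^{-1}\|_\infty\le5\delta^{-2}$ for $|w|\le2h$. Cauchy's estimate gives
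\[
\|(h\cC)^{t_0}\|_\infty\le5\delta^{-2}2^{-t_0}\le1/(8m),
\]
so the arc is accepted. In particular, arcs of length at most $\delta/12$ are accepted, and there are $O(\log(1/\delta))$ generations. Every rejected arc contributes at least $1/3$ to $\int|d\zeta|/\varrho$. The arcs of one generation are disjoint, so Lemma~\ref{lem:r} gives the count.

If $\|(h\cC)^{t_0}\|_\infty>1$, some entry of this matrix exceeds $1/(2m)$ in modulus. Then each random vector causes rejection with probability at least $1/2$, as one sees by flipping the corresponding sign. Only $O(1/\delta)$ arcs can ever be tested. So, with probability at least $0.99$, every accepted arc satisfies $\|(h\cC)^{t_0}\|_\infty\le1$.

On such an arc, $\|(h\cC)^t\|_\infty\le\delta^{-t_0}$ for all $t$, and $|z-z_0|\le h/2$. Hence the series
\[
A_\delta(z)^{-1}=\sum_{t\ge0}(z-z_0)^t\,[\cC^t]_{11}B_0^{-1}
\]
converges on the arc. Its remainder after $t_1$ terms is at most $2^{1-t_1}\delta^{-t_0-1}$, so $t_1=\tO(1)$ terms suffice. Insert the truncated series, arc by arc, into
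\[
H_j=\frac1{2\pi\mathrm i}\oint z^{-j}A_\delta(z)^{-1}\,dz\;P^{-1}.
\]
The scalar integrals of $z^{-j}(z-z_0)^t$ are evaluated in closed form, by the binomial formula and repeated squaring. Each arc costs $\tO(s)$.
\end{proof}

\begin{theorem}\label{thm:B}
Assume (A1) and (A2). Let $n\ge1$ and $0<\epsilon\le1/2$, and let $r$ be as in any case of Lemma~\ref{lem:r}; the choice $r=m$ is always allowed. In $\tO(rs)$ operations, with probability at least $0.9$, one can construct representations of matrices $\wh G,\wh R$ such that
\[
\|\wh G-G^n\|_\infty\le\epsilon,\qquad\|\wh R-R^n\|_\infty\le\epsilon .
\]
The product of either matrix, or of its transpose, with a vector costs $\tO(rs)$ operations. Here $\tO$ hides powers of $\log(n\kappa/\epsilon)$. The algorithm does not need to know $r$, $\nu$ or $\gamma$.
\end{theorem}

\begin{proof}
Take $\delta=(\epsilon/(n\kappa))^c$. By Proposition~\ref{prop:damp}, it suffices to approximate the expressions \eqref{eq:H} within $\epsilon/2$. Compute $\wh H_0$ and $\wh H_{\pm n}$ as in Proposition~\ref{prop:quad}, with $\xi=\delta^{10}$.

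Let $\Sigma=\Re\Xi$, so that $\mu I\preceq\Sigma\preceq O(1)I$. Since $I-\wt\Xi H_0=(\Xi-\wt\Xi)\Xi^{-1}$, inequality \eqref{eq:xi} and Lemma~\ref{lem:d}(i),(iii) give
\[
\|\Sigma^{-1/2}(I-\wt\Xi H_0)\Sigma^{1/2}\|\le1/4 .
\]
With $\wh H_0$ in place of $H_0$, the bound is $1/2$. Therefore
\[
\wh\Xi=\sum_{t<t_2}(I-\wt\Xi\wh H_0)^t\,\wt\Xi
\]
is within $O(\xi)$ of $\wh H_0^{-1}$, and hence of $\Xi$, for some $t_2=O(\log(1/\delta))$. Set
\[
\wh G=\wh H_{-n}\wh\Xi,\qquad\wh R=P^{-1}\wh\Xi\wh H_nP .
\]
The factors $H_j$, $\Xi$ and $P^{-1}$ have norm $O(1/\mu)$, so these matrices have the required accuracy. Each product uses $\tO(1)$ applications of the $\wh H_j$.

Once the random choices are made, all iteration counts are independent of the input vector. Each product is therefore a linear straight-line program. The transposed program has the same cost, up to $O(m)$ operations \cite{BCS}.
\end{proof}

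Suppose that the drift is negative and the queue is reflected at level $0$, with block $E_0+E_1$ there. Its stationary probabilities on level $n$ are $\boldsymbol\pi^\top(R^n-R^{n+1})$, so Theorem~\ref{thm:B} gives them in $\tO(rs)$ operations. Case (c) includes the queues in which a reversible chain modulates the arrival and service probabilities, that is, $E_0,E_2$ are diagonal and $\Pi E_1$ is symmetric. When $r=\tO(1)$ and $s=\tO(m)$, all the entries of $G$ are obtained in $\tO(m^2)$ operations, which is the size of the output up to logarithmic factors.

\section{A lower bound}\label{sec:lower}

In this section $k$ denotes the length of a cycle. The \emph{$k$-cycle hypothesis} \cite{AHR,KMS} states that for every $\alpha>0$ there is a $k$ such that $k$-cycles in directed graphs with $e$ edges cannot be detected in $O(e^{2-\alpha})$ time. We take it for randomized algorithms, in the same model of computation as the QBD solver. The idea of storing a vertex in the level comes from the lower bound for one-counter reachability in \cite{KMS}.

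\begin{theorem}\label{thm:C}
Assume the $k$-cycle hypothesis, and let $\alpha>0$. No randomized algorithm computes a prescribed entry of $G$ within $\epsilon$ in $s^{2-\alpha}\polylog(\kappa/\epsilon)$ operations, with probability $2/3$, for all null recurrent QBDs satisfying (A1) and (A2).
\end{theorem}

\begin{proof}
Take a directed graph with $e$ edges and vertices $1,\dots,n$, where $2\le n\le2e$. Colour the vertices randomly by $\mathbb Z/k\mathbb Z$, and keep only the edges from colour $t$ to colour $t+1$ \cite{AYZ}. Every remaining closed walk of length $k$ is a $k$-cycle. A given $k$-cycle survives with probability at least $k^{-k}$. After $O_k(1)$ repetitions, it is thus enough to detect closed walks of length $k$.

Use phases $u_1,\dots,u_n$, phases $(t,v)$ for $0\le t\le k$ and $1\le v\le n$, phases $d_0,\dots,d_n$, and a phase $w$. The level is unchanged unless stated otherwise.
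\begin{itemize}
\item From $u_i$, go to $(0,i)$ with probability $1/(n-i+1)$. Otherwise go to $u_{i+1}$, one level up.
\item From $(t,v)$ with $t<k$, go to $(t+1,v')$ with probability $1/n$ for each edge $v\to v'$. Otherwise go to $w$.
\item From $(k,v)$, go to $d_v$. From $d_j$ with $j\ge1$, go to $d_{j-1}$, one level down. From $d_0$, go to $w$.
\end{itemize}
Add a second copy of all the phases except $w$, with up and down interchanged. Let $\theta=n^{-2k-4}/32$. From $w$, go to each of the two copies of $u_1$ with probability $\theta/2$. Otherwise stay in $w$, and move one level up or down with equal probability. Discard the phases that cannot be reached from $w$. If $d_0$ is discarded, there is no closed walk of length $k$.

This QBD satisfies (A1) and (A2), and its drift is zero by symmetry. It has $s=O(ke)$. An excursion away from $w$ has length $O(n+k)$. Starting from $w$, each transition is used before the next visit to $w$ with probability at least $\theta n^{-k-1}/2$. So we may take $\kappa=n^{O(k)}$.

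Start on level $1$ in phase $u_1$. The walk enters $(0,i)$ on level $i$, for a uniformly distributed $i$. If it goes on to $(k,j)$, then its descent first meets level $0$ in phase $d_0$ exactly when $j=i$. So, if there is a closed walk of length $k$,
\[
G_{u_1d_0}\ge n^{-k-1}.
\]
If there is none, the event counted by $G_{u_1d_0}$ requires entering $w$ on a level between $1$ and $n$, and leaving $w$ before reaching level $0$. The probability of descending one level without leaving $w$ is the root $\zeta\in(0,1)$ of $2\zeta=(1-\theta)(1+\zeta^2)$. It satisfies $(1-\zeta)^2\le2\theta$. Hence
\[
G_{u_1d_0}\le1-\zeta^n\le n\sqrt{2\theta}=n^{-k-1}/4 .
\]
Accuracy $\epsilon=n^{-k-1}/4$ separates the two cases, and $\log(\kappa/\epsilon)=O(k\log n)$. For every fixed $k$, the supposed algorithm would therefore detect $k$-cycles in $O(e^{2-\alpha/2})$ time.
\end{proof}

Since $m\le s$, neither exponent in the bound $\tO(ms)$ can be lowered under this hypothesis. Nor can the dependence on $1/\epsilon$ in Theorem~\ref{thm:A} be made polylogarithmic. Indeed, by Lemma~\ref{lem:poinc}(iii), the norm $\|\cdot\|_K$ is within a power of $\kappa$ of the maximum norm.

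\section{Conclusions}\label{sec:concl}

For QBDs satisfying (A1) and (A2), CR can be sparsified at every step, whatever the eigenvalues on the unit circle. This gives an approximation of $G$ in an energy norm in nearly linear time. It also gives products with $G$ to high accuracy in $\tO(ms)$ operations, and the $k$-cycle hypothesis rules out a smaller exponent.

These are complexity bounds in exact arithmetic. The hidden logarithmic factors are large, and we give neither a rounding error analysis nor numerical experiments. Two questions remain open. Can all the entries of $G$ be computed in $\tO(ms)$ operations for every sparse QBD? Does the same bound hold for the stationary distribution under an arbitrary sparse boundary condition?

\end{document}
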